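\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\title{Which symmetric Nash equilibria can Experience Weighted Attraction learning select?\\ A complete list and a sharp threshold for two biased markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Nicole and Sollich found that traders who choose between two double auction markets by Experience Weighted Attraction (EWA) learning can form heterogeneous mixed equilibria. They left open the limit of large intensity of choice $\beta$. We determine which Nash equilibria arise in this limit from symmetric steady states of the exact learning rule, for an infinite population and two oppositely biased markets with an interior equilibrium. The fictitious play parameter $\alpha$, the inverse memory $r$ and $1/\beta$ may vanish at any relative speeds. The answer consists of the heterogeneous pure equilibrium and an explicit two-parameter family. In this family one group, possibly empty, always visits the market where it trades more often, and the log-odds of the other traders follow a mixture of two Gaussians. A continuum of strategies can thus be selected, but a mixing group can never coexist with both pure groups. Mixing requires $r=O(\beta^{-2})$. Coexistence of a mixing and a pure group further requires
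\[
\alpha=\exp\left[-\beta P+\left(\tfrac12+o(1)\right)(\kappa\beta\log\beta)^{2/3}\right],
\]
where $P$ is the equilibrium payoff and $e^{-\kappa}$ is the larger of the two probabilities of not trading. This exceeds the value at which new fixed points appear by a stretched exponential factor, where a constant factor had been suggested.
\end{abstract}

\section{Introduction}

In a large aggregative game the Nash conditions fix how often each action is used, but say nothing about who uses it. Everyone may randomize in the same way, or the population may split into groups playing pure strategies~\cite{Schmeidler}, and there are infinitely many intermediate arrangements. A learning rule can decide between these. Nicole and Sollich~\cite{NS} studied how EWA learning~\cite{CH} does so in the market choice model of Alori\'c et al.~\cite{ASMG}. The rule has three parameters: the inverse memory $r$, the intensity of choice $\beta$, and the relative rate $\alpha$ at which the attraction to an unused market decays. Nash equilibria are sought in the limit where $r$, $1/\beta$ and $\alpha$ vanish.

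Taking $r\to0$ first and minimizing a Fokker--Planck action numerically, Nicole and Sollich found homogeneous mixed states, heterogeneous pure states, and between them a corridor of \emph{heterogeneous mixed} states. At one edge of the corridor they found three groups in each class of traders. They suggested that the corridor lies at $\alpha\sim e^{-\beta P}$, with $P$ the equilibrium payoff, perhaps within a constant factor of the values at which the single agent dynamics acquires new fixed points. They posed the analysis of the limit $\beta\to\infty$ as an open problem. Later work on the model~\cite{AS,NAS} treated multiple steady states and more markets, at $\alpha=1$ and again by Fokker--Planck methods. At $\alpha=0$ the stationary law of a single logit learner is explicit, as shown by Denrell~\cite{Denrell}. That work belongs to a literature in which learners who see only their own payoffs come to favour safe options~\cite{SV,DM}. We know of no earlier proof that the heterogeneous mixed equilibria of~\cite{NS} exist in the limit, and of no classification of the possible limits.

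We ask two questions about how far the results of~\cite{NS} can be taken. First, which Nash equilibria can be selected if the three limits are taken in \emph{any} way? Theorem~\ref{thm:list} gives the full list, for the symmetric steady states considered in~\cite{NS} and for biased markets with an interior equilibrium. The list includes equilibria with a continuum of strategies, which are invisible when $r\to0$ is taken first. It excludes every equilibrium with a mixing group and two pure groups.

Second, how small can $\alpha$ be in a state with both a mixing and a pure group? In the same setting, Theorem~\ref{thm:threshold} shows that $\log(\alpha e^{\beta P})$ must be at least of order $(\beta\log\beta)^{2/3}$. It gives a matching upper bound and the exact constant.

We work with the learning rule itself. A Fokker--Planck truncation does not in general preserve the rates of rare transitions~\cite{HGTT}, and our threshold involves features of the payoff distribution that its first two moments do not determine. The proofs use stationarity identities and large deviation bounds that hold uniformly for $r=O(\beta^{-2})$.

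Sec.~\ref{sec:model} defines the model and Sec.~\ref{sec:nash} finds its symmetric Nash equilibria. Sec.~\ref{sec:learn} states the results and reduces them to estimates for one agent. The large deviation estimates are proved in Sec.~\ref{sec:ld}, and Sec.~\ref{sec:concl} discusses what remains open. The other proofs are in the appendices.

\section{Model: two oppositely biased double auction markets}\label{sec:model}

\subsubsection*{Market mechanism}
We use the infinite population model of~\cite{NS}. In each round every trader sends one order to one of two markets. Bids and asks are independent Gaussians with unit variance and means $\mu_{\rm b}>\mu_{\rm a}$. Market $m$ sets the price $(1-\theta_m)\mu_{\rm b}+\theta_m\mu_{\rm a}$, discards the bids below it and the asks above it, and matches as many of the remaining orders as possible at random. An executed order earns its distance from the price. Any other order earns zero.

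The biases are $\theta_1=1-\theta_2=\theta$. There are two classes of traders of equal size, who buy with probabilities $\xi$ and $1-\xi$. We assume throughout that
\begin{equation}\label{eq:param}
0\le\theta<\tfrac12,\qquad \tfrac12<\xi<1 .
\end{equation}
The side of $1/2$ on which each parameter lies is only a labelling convention.

\subsubsection*{Payoff distributions}
In a \emph{symmetric} state, a fraction $u$ of class 1 visits market 1 and the same fraction of class 2 visits market 2. It is then enough to follow class 1. The shares of buyers and sellers at market 1, and their mean margins, are
\[
n_{\rm b}=\xi u+(1-\xi)(1-u),\quad n_{\rm a}=1-n_{\rm b},\quad
d_{\rm b}=\theta(\mu_{\rm b}-\mu_{\rm a}),\quad d_{\rm a}=(1-\theta)(\mu_{\rm b}-\mu_{\rm a}).
\]
The traded volume is $\mathcal V=\min\{n_{\rm b}\Phi(d_{\rm b}),n_{\rm a}\Phi(d_{\rm a})\}$, where $\Phi$ is the standard normal distribution function. An order of type $o\in\{{\rm a},{\rm b}\}$ is executed with probability $t_o=\mathcal V/n_o$. It then earns $Y_o$, a $N(d_o,1)$ variable conditioned to be positive.

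The payoff $S_1$ of a class 1 trader at market 1 is therefore $Y_{\rm b}$ with probability $\xi t_{\rm b}$, is $Y_{\rm a}$ with probability $(1-\xi)t_{\rm a}$, and is zero otherwise. Market 2 is the mirror image of market 1, so the law of $S_2$ is obtained by exchanging the weights $\xi$ and $1-\xi$ while keeping $t_{\rm a}$ and $t_{\rm b}$. We write
\[
P_m=\E S_m,\qquad \Sigma_m=\operatorname{Var}S_m,\qquad \kappa_m=-\log\Prob(S_m=0).
\]
Our single agent results use only the following property, which holds here with one constant $K$ for all $u\in[0,1]$.
\begin{itemize}
\item[(G)] Each $S_m$ is nonnegative, has an atom of mass at least $1/K$ at zero, and has on $(0,\infty)$ a density between $K^{-1}e^{-t^2/2-Kt}$ and $Ke^{-t^2/2+Kt}$.
\end{itemize}
Under (G), the numbers $P_m$, $\Sigma_m$ and $\kappa_m$ are bounded above and away from zero. Moreover, for $t\ge0$,
\begin{equation}\label{eq:tails}
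\Prob(S_m\ge t)\ge e^{-t^2/2-C(t+1)},\qquad
\E e^{tS_m}\le e^{t^2/2+C(t+1)},\qquad
\E e^{\pm t(S_m-P_m)}\le e^{Ct^2}.
\end{equation}
Here and below $c$ and $C$ are positive constants that may change from line to line. They do not depend on $\alpha$, $\beta$ or $r$.

\subsubsection*{Dynamics of traders}
Let $0\le\alpha\le1$, $\beta>1$ and $0<r\le1/2$. A trader has attractions $A=(A_1,A_2)\in[0,\infty)^2$. She visits market 1 with probability $p_1=\sigma(\beta(A_1-A_2))$, where $\sigma(\ell)=1/(1+e^{-\ell})$, and market 2 with probability $p_2=1-p_1$. After a visit to market $m$, with $m'$ the other market, her attractions become
\begin{equation}\label{eq:rule}
A_m'=(1-r)A_m+rS_m,\qquad A_{m'}'=(1-\alpha r)A_{m'} .
\end{equation}
For fixed payoff laws this is a Markov chain, and we put $\D f(A)=\E[f(A')\mid A]-f(A)$. The following facts are proved in Appendix~\ref{app:stat}.

\begin{lemma}\label{lem:stat}
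Under (G) the chain has a unique stationary law. Each of its moments is bounded by a constant depending only on $K$ and the order of the moment. In the market model this law is weakly continuous in $(\alpha,u)$.
\end{lemma}

Unless a starting point is specified, probabilities and expectations refer to this law. In particular $\E\,\D f=0$ for every $f$ of polynomial growth. The \emph{strategy distribution} $\phi$ is the stationary law of $p_1$. A \emph{symmetric steady state} is a value of $u$, together with the corresponding stationary law, for which $\E p_1=u$.

\section{Mean field Nash equilibria}\label{sec:nash}

Let $\bar Y_o=\E Y_o$. The laws of $Y_o$ belong to an exponential family with natural parameter $d_o$, so $\bar Y_{\rm b}<\bar Y_{\rm a}$. Let $u^*$ solve $n_{\rm b}=\bar Y_{\rm b}/(\bar Y_{\rm a}+\bar Y_{\rm b})$. Then
\begin{equation}\label{eq:gap}
P_1-P_2=(2\xi-1)(t_{\rm b}\bar Y_{\rm b}-t_{\rm a}\bar Y_{\rm a})
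=(2\xi-1)^2\,\mathcal V\,\frac{\bar Y_{\rm a}+\bar Y_{\rm b}}{n_{\rm a}n_{\rm b}}\,(u^*-u).
\end{equation}
We assume that the equilibrium is interior, that is,
\begin{equation}\label{eq:interior}
1-\xi<\bar Y_{\rm b}/(\bar Y_{\rm a}+\bar Y_{\rm b}),
\end{equation}
so that $0<u^*<1/2$. This is the ``potentially heterogeneous'' case of~\cite{NS}.

The factor multiplying $u^*-u$ in \eqref{eq:gap} is bounded above and away from zero. Hence \emph{the symmetric Nash equilibria are exactly the distributions on $[0,1]$ with mean $u^*$}. A star will denote evaluation at $u^*$, and $P^*=P_1^*=P_2^*$.

Although the markets pay the same on average at $u^*$, they are not equally safe. There $t_{\rm b}\bar Y_{\rm b}=t_{\rm a}\bar Y_{\rm a}$, so $t_{\rm b}>t_{\rm a}$. The probability of trading at market 1 exceeds that at market 2 by $(2\xi-1)(t_{\rm b}-t_{\rm a})$, and therefore
\begin{equation}\label{eq:safe}
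\kappa_1^*>\kappa_2^* .
\end{equation}
For example, $\mu_{\rm b}-\mu_{\rm a}=1$, $\theta=0.3$ and $\xi=0.8$ give $P^*\approx0.567$, $\kappa_1^*\approx0.91$, $\kappa_2^*\approx0.76$ and $u^*\approx0.42$. Up to labelling, the last number is the equilibrium value reported in~\cite{NS}.

\section{EWA learning at large intensity of choice}\label{sec:learn}

\subsection{The selected equilibria}

\begin{defi}
A distribution on $[0,1]$ is \emph{selected} if it is the weak limit of the strategy distributions of symmetric steady states, along some sequence with $\alpha\to0$, $\beta\to\infty$ and $r\to0$. It is \emph{pure} if it is concentrated on $\{0,1\}$, and \emph{mixed} otherwise.
\end{defi}

For $0<q<1$ and $0\le s<\infty$, let $\nu_{q,s}$ be the law of $\sigma(\ell)$ when
\begin{equation}\label{eq:nu}
\ell\sim q\,N(h+s^2/2,\,s^2)+(1-q)\,N(h-s^2/2,\,s^2),\qquad h=\sigma^{-1}(q).
\end{equation}
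Thus $\nu_{q,0}=\delta_q$, while for $s>0$ there is a positive density on $(0,1)$. By Bayes' rule $\sigma(\ell)$ is the posterior probability of the first component in \eqref{eq:nu}, so $\nu_{q,s}$ has mean $q$.

\begin{theorem}\label{thm:list}
Assume \eqref{eq:param} and \eqref{eq:interior}. The mixed distributions that are selected are exactly
\[
\phi_{w,s}=w\,\delta_1+(1-w)\,\nu_{q,s},\qquad q=\frac{u^*-w}{1-w},\qquad 0\le w<u^*,\quad 0\le s<\infty .
\]
All of them are Nash equilibria. Exactly one further Nash equilibrium is selected, namely $u^*\delta_1+(1-u^*)\delta_0$.
\end{theorem}

The second theorem identifies the paths that lead to $\phi_{w,s}$. With the convention $\log0=-\infty$, put
\[
\tau^*=\frac{\log\alpha+\beta P^*}{\frac12(\beta\log\beta)^{2/3}},\qquad \tau_c=(\kappa_2^*)^{2/3}.
\]

\begin{theorem}\label{thm:threshold}
Assume \eqref{eq:param} and \eqref{eq:interior}, and let $\beta\to\infty$ and $r\to0$.
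\begin{enumerate}
\item[(i)] If the strategy distributions of symmetric steady states converge to $\phi_{w,s}$, then
\begin{equation}\label{eq:memory}
\beta^2r\to\frac{2s^2}{\Sigma_1^*+\Sigma_2^*}
\end{equation}
and $\limsup\tau^*\le\tau_c$. If $w>0$, then $\tau^*\to\tau_c$, that is,
\begin{equation}\label{eq:alphac}
\log\alpha=-\beta P^*+\left(\tfrac12+o(1)\right)(\kappa_2^*\,\beta\log\beta)^{2/3}.
\end{equation}
\item[(ii)] Conversely, let $\beta$ and $r$ be any sequences satisfying \eqref{eq:memory}. For every sequence $\alpha$ with $\limsup\tau^*<\tau_c$, there are symmetric steady states converging to $\phi_{0,s}$. For every $w\in(0,u^*)$, there are a sequence $\alpha\to0$ and symmetric steady states converging to $\phi_{w,s}$.
\end{enumerate}
\end{theorem}

\subsubsection*{Game theoretical interpretation}
The homogeneous mixed equilibrium of~\cite{NS} is $\phi_{0,0}$, and their heterogeneous mixed equilibria are the $\phi_{w,0}$ with $w>0$. Every size of the pure group that is compatible with the Nash condition occurs. This group is always at the safer market, which is the one that its class visits less often.

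No path leads to a mixed equilibrium with an atom at $0$, or with two atoms in $(0,1)$. In particular, the three-group states seen in~\cite{NS} at finite $\beta$ have no counterpart among the limits of the exact rule.

For $s>0$ the traders use a continuum of strategies, although the attractions of the mixing group occupy a single peak of width $O(1/\beta)$. That a narrow peak of attractions can produce widely spread preferences was noted in~\cite{ASMG}. Theorem~\ref{thm:list} shows that \eqref{eq:nu} is the only shape this spread can take.

\subsubsection*{Position of the corridor}
If $r\to0$ is taken before $\beta\to\infty$, a diagonal argument gives a joint sequence with the same limit and with $r\le\beta^{-3}$. Every mixed limit obtained in that order is therefore some $\phi_{w,0}$, and every heterogeneous one obeys \eqref{eq:alphac}. On the other hand, all five fixed points of the deterministic single agent dynamics are already present at $\alpha=\beta^2e^{-\beta P^*}$ (Appendix~\ref{app:fp}). For the exact rule, the appearance of the outer fixed points and the heterogeneous mixed equilibria are thus separated by a factor in $\alpha$ that exceeds every power of $\beta$.

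\subsection{Steady state of a single agent}

We now allow arbitrary payoff laws satisfying (G) with a fixed $K$. They may vary along the sequence of parameters. The first estimate, proved in Appendix~\ref{app:purity}, is not asymptotic.

\begin{prop}\label{prop:purity}
Under (G),
\begin{equation}\label{eq:purity}
\E\big[p_m|A_m-P_m|\big]\le C(\alpha+\sqrt r),\qquad
\E[p_1p_2]\le C\,\frac{\beta^{-1}+r}{\alpha+\sqrt r}.
\end{equation}
\end{prop}

Put $z_m=\beta(A_m-P_m)$. Suppose that $\beta\to\infty$, $r\to0$ and $\phi$ has a mixed limit. Then $\E[p_1p_2]$ stays away from zero, so the second bound gives $\alpha+\sqrt r=O(1/\beta)$. The first then gives $\E[p_m|z_m|]\le C$. Let $\ell=\beta(A_1-A_2)$, and note that $p_1p_2|\ell|\le1$. Hence
\[
\beta|P_1-P_2|\,\E[p_1p_2]\le\E\big[p_1p_2(|\ell|+|z_1|+|z_2|)\big]\le C .
\]
A mixed limit therefore forces the regime
\begin{equation}\label{eq:R}
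\beta\to\infty,\qquad \beta^2r=O(1),\qquad\alpha\beta=O(1),\qquad\beta(P_1-P_2)=O(1).
\end{equation}
In this regime constants may also depend on the implied bounds. The market with the larger attraction is chosen with probability at least $1/2$, so $(\max_mA_m-\max_mP_m)^+\le2\sum_mp_m|A_m-P_m|$. Under \eqref{eq:R} we thus have
\begin{equation}\label{eq:zplus}
\E[p_m|z_m|]\le C,\qquad \E z_m^+\le C .
\end{equation}

What remains is to decide whether $z_m$ can escape to $-\infty$, that is, whether market $m$ is forgotten. For $k>0$ put
\begin{equation}\label{eq:ek}
\epsilon_k=\tfrac12(k\log\beta)^{2/3}\beta^{-1/3},\qquad\alpha_k=e^{-\beta(P_1-\epsilon_k)} .
\end{equation}

\begin{prop}\label{prop:ld}
Assume (G) and \eqref{eq:R}. Suppose that $\kappa_m\to\bar\kappa_m$ for both markets, and fix $k>0$.
\begin{enumerate}
\item[(a)] If $k<\bar\kappa_m$ and $\alpha\le\alpha_k$, then the laws of $z_m$ are tight.
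\item[(b)] If $\bar\kappa_m<k<\bar\kappa_{m'}$ and $\alpha\ge\alpha_k$, then $\E[p_1p_2]\to0$.
\end{enumerate}
\end{prop}

This is the main estimate, and it is proved in Sec.~\ref{sec:ld}. The shape of the central peak is given by the next lemma, proved in Appendix~\ref{app:diff}. Let $\gamma_v$ denote the law $N(0,v)$, with $\gamma_0=\delta_0$.

\begin{lemma}\label{lem:local}
Assume (G), $\beta\to\infty$, $\alpha\beta\to0$ and, with finite limits,
\begin{equation}\label{eq:gv}
\beta(P_1-P_2)\to g,\qquad \beta^2r\,\Sigma_m/2\to v_m\quad(m=1,2).
\end{equation}
Then every vague limit point on $\mathbb R^2$ of the laws of $(z_1,z_2)$ is a multiple of
\begin{equation}\label{eq:rho}
\big(e^{g-z_2}+e^{-z_1}\big)\,\gamma_{v_1}(dz_1)\,\gamma_{v_2}(dz_2).
\end{equation}
Under the normalized measure \eqref{eq:rho}, the variable $\sigma(g+z_1-z_2)$ has law $\nu_{q,s}$, where
\begin{equation}\label{eq:qs}
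q=\sigma\big(g+(v_2-v_1)/2\big),\qquad s^2=v_1+v_2 .
\end{equation}
\end{lemma}

Formulas \eqref{eq:rho} and \eqref{eq:qs} are the diffusion form of Denrell's solution for $\alpha=0$~\cite{Denrell}. Combining these results gives a statement that applies to any class of agents, in any steady state of a two-action population game whose payoffs satisfy (G).

\begin{theorem}\label{thm:single}
Assume (G). Let $\beta\to\infty$, $r\to0$, $\kappa_m\to\bar\kappa_m$ with $\bar\kappa_1>\bar\kappa_2$, and $\phi\to\phi_\infty$. Put $\tau=2(\log\alpha+\beta P_1)/(\beta\log\beta)^{2/3}$.
\begin{enumerate}
\item[(i)] If $\phi_\infty$ is mixed, then \eqref{eq:R} holds and $\limsup\tau\le\bar\kappa_2^{2/3}$.
\item[(ii)] If \eqref{eq:gv} holds and $\limsup\tau<\bar\kappa_1^{2/3}$, then $\phi_\infty=w\delta_1+(1-w)\nu_{q,s}$ for some $w\in[0,1]$, with $q$ and $s$ given by \eqref{eq:qs}. Here $w=0$ if $\liminf\tau<\bar\kappa_2^{2/3}$, and $w=1$ if $\limsup\tau>\bar\kappa_2^{2/3}$.
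\end{enumerate}
\end{theorem}

\begin{proof}
Note that $\alpha\le\alpha_k$ is equivalent to $\tau\le k^{2/3}$.

(i) We have already derived \eqref{eq:R}. If $\limsup\tau>\bar\kappa_2^{2/3}$, then Proposition~\ref{prop:ld}(b) applies with $m=2$ along a subsequence, and $\phi_\infty$ is pure.

(ii) The bound on $\tau$ gives $\alpha\beta\to0$, so \eqref{eq:R} holds. By Proposition~\ref{prop:ld}(a) with $m=1$ and by \eqref{eq:zplus}, the laws of $(z_1,z_2)$ are tight in $\mathbb R\times[-\infty,\infty)$. Take a limit point, and let $w$ be its mass on the line $z_2=-\infty$. The function $\sigma(g+z_1-z_2)$ extends continuously to this line, with value 1. Lemma~\ref{lem:local} now gives the form of $\phi_\infty$. If $\liminf\tau<\bar\kappa_2^{2/3}$, then $z_2$ is also tight along a subsequence, so $w=0$. The last assertion follows from (i).
\end{proof}

\subsection{Self-consistent steady states}

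\begin{proof}[Proof of Theorems~\ref{thm:list} and~\ref{thm:threshold}]
The payoffs $P_m$ are Lipschitz in $u$. Hence, whenever $u=u^*+O(1/\beta)$,
\begin{equation}\label{eq:near}
\tau=\tau^*+o(1),\qquad\kappa_m\to\kappa_m^*,\qquad\Sigma_m\to\Sigma_m^*,
\end{equation}
and Theorem~\ref{thm:single} is applicable by \eqref{eq:safe}.

\emph{Necessity.} Let symmetric steady states have a mixed limit. By \eqref{eq:R} and \eqref{eq:gap}, $u=u^*+O(1/\beta)$. Theorem~\ref{thm:single}(i) gives $\limsup\tau^*\le\tau_c$. Along any subsequence on which \eqref{eq:gv} holds, part (ii) shows that the limit is $w\delta_1+(1-w)\nu_{q,s}$ with $w<1$. Its mean is $u^*$ and $q>0$, so $w<u^*$ and the limit is $\phi_{w,s}$.

The limit determines $w$, then $q$, and then $s$, because the variance of \eqref{eq:nu} is $s^2+q(1-q)s^4$. All subsequences therefore give the same $s$, which proves \eqref{eq:memory}. If $w>0$, part (ii) excludes $\liminf\tau^*<\tau_c$. This proves Theorem~\ref{thm:threshold}(i), and shows that there are no selected mixed distributions other than those listed.

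For the constructions, let $\beta$ and $r$ satisfy \eqref{eq:memory} and put $v_m=s^2\Sigma_m^*/(\Sigma_1^*+\Sigma_2^*)$. By \eqref{eq:gap}, for each fixed $q\in(0,1)$ and all large $\beta$ there is a point $u_q=u^*+O(1/\beta)$ at which
\[
\beta(P_1-P_2)=\sigma^{-1}(q)-(v_2-v_1)/2 .
\]

\emph{Construction for $w=0$.} Let $\limsup\tau^*<\tau_c$, and fix $0<q_-<u^*<q_+<1$. With the payoff laws at $u=u_{q_\pm}$, Theorem~\ref{thm:single}(ii) gives $\E p_1-u\to q_\pm-u^*$. These two limits have opposite signs. By Lemma~\ref{lem:stat}, for large $\beta$ there is a steady state with $u$ between $u_{q_-}$ and $u_{q_+}$. By Theorem~\ref{thm:single}(ii) again, each limit point of these steady states is some $\nu_{q,s}$. Its mean is $u^*$, so it equals $\phi_{0,s}$.

\emph{Construction for $0<w<u^*$.} Put $q=(u^*-w)/(1-w)<u^*$ and hold the payoff laws at $u=u_q$. Fix $k\in(\kappa_2^*,\kappa_1^*)$. Theorem~\ref{thm:single}(ii) gives $\E p_1\to q$ for $\alpha=0$, and $\E p_1\to1$ for $\alpha=\alpha_k$. By continuity, for large $\beta$ some $\alpha\in(0,\alpha_k)$ gives $\E p_1=u_q$. This is a steady state. Each limit point has the form $w'\delta_1+(1-w')\nu_{q,s}$ and has mean $u^*$, so $w'=w$. This proves Theorem~\ref{thm:threshold}(ii).

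\emph{The pure equilibrium.} The only pure distribution with mean $u^*$ is $u^*\delta_1+(1-u^*)\delta_0$. It is the limit of $\phi_{w,0}$ as $w\uparrow u^*$, and the set of selected distributions is closed by a diagonal argument.
\end{proof}

\section{Large deviation methods}\label{sec:ld}

This section proves Proposition~\ref{prop:ld}. We work under its hypotheses, with $\beta$ large, and write
\[
y=A_m,\qquad x=A_{m'},\qquad P=P_1,\qquad L=\log\beta,\qquad\delta=\beta^{-2/5}.
\]
Both mean payoffs equal $P+O(1/\beta)$, and $\beta^{-1/2}\ll\delta\ll\beta^{-1/3}\ll\epsilon_k$.

The idea is as follows. When $\alpha=\alpha_k$, decay outweighs reinforcement once $y$ falls below about $\epsilon_k$. To get there a trader needs about $L/(3r)$ consecutive failures to trade at market $m$. This has probability about $\exp[-\kappa_mL/(3r)]$.

To climb back, she needs visits that are both unusually frequent and unusually profitable. At level $y<\epsilon_k$, a timely visit with payoff $t$ costs about $\beta(\epsilon_k-y)+t^2/2$ in log-probability and raises $y$ by about $rt$. The cost per unit distance is smallest for $t=\sqrt{2\beta(\epsilon_k-y)}$. The total cost is then $1/r$ times
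\begin{equation}\label{eq:action}
\int_0^{\epsilon_k}\sqrt{2\beta(\epsilon_k-y)}\,dy=\frac{2\sqrt2}{3}\sqrt\beta\,\epsilon_k^{3/2}=\frac{kL}{3}.
\end{equation}
The two costs balance at $k=\kappa_m$. The proof must also exclude cheaper routes on which $x$ fluctuates.

\subsubsection*{Four tools}
The first tool turns bounds on transition probabilities into a bound on stationary weight, in the manner of~\cite{FW,Ellison}.

\begin{lemma}\label{lem:flux}
Let $U$ and $W$ be sets of states and let $T\ge1$. Suppose that from every point of $U$ the chain reaches $W$ within $T$ rounds with probability at least $\Gamma_{\rm out}$. Suppose also that, from every point of $W$ and for every $n\ge0$, it visits $U$ at one of the times $0,\dots,n$ with probability at most $(n+1)\Gamma_{\rm in}$. Then $\Prob(A\in U)\le8T\,\Gamma_{\rm in}/\Gamma_{\rm out}$.
\end{lemma}

\begin{proof}
We may assume $\Gamma_{\rm in}\le1/4$. Let $n+1=\lfloor1/(2\Gamma_{\rm in})\rfloor$. Call a time a departure if the chain is in $U$ at that time and outside $U$ at the next $n$ times. Departures are more than $n$ apart. In the stationary chain a given time is therefore a departure with probability at most $1/(n+1)\le4\Gamma_{\rm in}$.

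By the strong Markov property, with probability at least $\Prob(A\in U)\Gamma_{\rm out}/2$ the chain starts in $U$, reaches $W$ by time $T$, and then stays outside $U$ for $n+1$ consecutive times. On this event one of the times $0,\dots,T-1$ is a departure.
\end{proof}

The second tool is an \emph{exit bound}. Let $F\ge0$ satisfy $\D F\le B$ on a set $D$, and start the chain at a point of $D$ where $F\le B$. By optional stopping and Markov's inequality,
\begin{equation}\label{eq:exit}
\Prob(\text{the first exit from $D$ occurs by time $n$, at a point where }F\ge B')\le(n+1)B/B' .
\end{equation}

The third tool measures the cost of driving an attraction towards zero.

\begin{lemma}\label{lem:power}
Fix a market $j$ and a number $0<\lambda<\bar\kappa_j$. For every sufficiently small constant $a_1>0$ there is $c>0$ such that, for all large $\beta$,
\[
\E(1-r+rS_j/a)^{-\lambda/r}\le1-c\qquad\text{for all }0<a\le a_1 .
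\]
\end{lemma}

\begin{proof}
Split according to whether $S_j\le\sqrt{a_1}$. The expectation is at most
\[
(e^{-\kappa_j}+C\sqrt{a_1})(1-r)^{-\lambda/r}+(1-r+r/\sqrt{a_1})^{-\lambda/r}.
\]
This converges to $(e^{-\bar\kappa_j}+C\sqrt{a_1})e^\lambda+e^{\lambda-\lambda/\sqrt{a_1}}$, which is less than 1 for small $a_1$.
\end{proof}

The fourth tool controls $x$ over long periods. Draw in advance two independent lists of payoffs, one for each market, and let the $i$-th visit to a market use the $i$-th entry of its list. For the list $S^{(1)},S^{(2)},\dots$ of market $m'$, put
\[
M_j=r\sum_{i=1}^j(1-r)^{j-i}(S^{(i)}-P_{m'}).
\]
By the last bound in \eqref{eq:tails}, $\Prob(\max_{j\le n}|M_j|>t)\le2ne^{-ct^2/r}$. Start from $x=x_0$. After $j$ visits to $m'$ and $i$ visits to $m$, in any order, \eqref{eq:rule} gives
\begin{equation}\label{eq:tape}
\min(x_0,P_{m'})+M_j-\alpha r\,i\,x_{\max}\ \le\ x\ \le\ \max(x_0,P_{m'})+M_j ,
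\end{equation}
where $x_{\max}$ is the largest value of $x$ so far. We need two consequences. First, if $x_0\le P+1$, then
\begin{equation}\label{eq:high}
\Prob(x\text{ exceeds $L$ by time }n)\le2ne^{-cL^2/r}.
\end{equation}
Second, \eqref{eq:R} implies $\delta^2/r\ge c\max(\beta^{6/5},r^{-3/5})$. So for $T\le e^{C\beta}/r$ we have $\log T=o(\delta^2/r)$, and the event
\[
G_T=\{\max\nolimits_{j\le T}|M_j|\le\delta\}
\]
has probability at least $1/2$. This event depends only on the list of market $m'$.

\subsubsection*{Below the threshold: proof of Proposition~\ref{prop:ld}(a)}
Choose $\lambda<\bar\kappa_m$ and $\eta\in(0,1/3)$ with $\lambda(1-3\eta)>k$. Let $y_1<\min(1/2,P/2)$ be a constant that can serve as $a_1$ in Lemma~\ref{lem:power} for market $m$. Put $y_0=\beta^{-1/3+\eta}$, so that $\epsilon_k=o(y_0)$, and let
\[
U=\{y\le y_0,\ x\le P+\delta\},\qquad W=\{y\ge y_1,\ x\le P+2\delta\}.
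\]

\emph{Step 1: a path from $U$ to $W$.} Let $n_0=\lfloor1/\alpha_k\rfloor$ and $T=n_0\lceil1/r\rceil$. Condition on a list for market $m'$ that belongs to $G_T$. By \eqref{eq:tape}, $x\le P+2\delta$ during the first $T$ rounds. Put
\[
\zeta(y)=\sqrt{2\beta(\epsilon_k+2\delta-y)^+}.
\]
Divide time into stages, each ending with the next visit to market $m$. Call a stage that starts at a level $y<y_1$ successful if it lasts at most $n_0$ rounds and its final payoff is at least $\zeta(y)+2$.

Since $\alpha n_0\le1$, the attraction stays at or above $(1-r)y$ during the first $n_0$ rounds of waiting. A successful stage therefore ends at a level
\begin{equation}\label{eq:gain}
y'\ge(1-r)^2y+r(\zeta(y)+2)\ge y+r(\zeta(y)+1).
\end{equation}
During the wait, $p_m\ge ce^{\beta(y-P-2\delta)}$. The visit thus comes in time with probability at least $c\min(1,e^{\beta(y-\epsilon_k-2\delta)})=ce^{-\zeta(y)^2/2}$. Together with \eqref{eq:tails}, this shows that the stage succeeds with conditional probability at least $\exp[-(\zeta(y)+1)(\zeta(y)+C_1)]$, for a constant $C_1$.

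Define $I(y)=\int_{\min(y,1)}^1(\zeta(t-\delta)+C_1)\,dt$. The function $\zeta$ is nonincreasing and $r(\zeta(y)+1)\le\delta$. So \eqref{eq:gain} gives
\[
I(y)-I(y')\ge r(\zeta(y)+1)(\zeta(y)+C_1).
\]
Each success raises $y$ by at least $r$. By induction on $\lceil(y_1-y)^+/r\rceil$, the probability of reaching level $y_1$ from $y$ through successful stages is at least $e^{-I(y)/r}$. This takes at most $T$ rounds. By \eqref{eq:action}, $I(0)=(k/3+o(1))L$. We may therefore take
\[
\Gamma_{\rm out}=\exp[-(k/3+o(1))L/r].
\]

\emph{Step 2: the return is harder.} Let $D=\{y>y_0,\ x\le L\}$ and
\[
F=y^{-\lambda/r}e^{bx/r},\qquad b=e^{-\beta(P-y_0/4)} .
\]
Then $\alpha\le be^{-\beta y_0/8}$. At points of $D$ with $y\le y_1$, Lemma~\ref{lem:power} and \eqref{eq:tails} give
\[
\frac{\E[F(A')\mid A]}{F(A)}\le p_m(1-c)+p_{m'}\exp\big[2\lambda\alpha+b(P_{m'}-x)+Cb^2\big].
\]
If $x\ge P+y_0/2$, the exponent is negative. If $x<P+y_0/2$, the exponential is at most $1+Cb$, while $p_m\ge\frac12be^{\beta y_0/4}$. In both cases $\D F\le0$.

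At points of $D$ with $y>y_1$ we have $\E[F(A')\mid A]\le e^{C/r}$, since the new level is at least $y_1/2$. Also $F\le e^{C/r}$ on $W$. To get from $W$ to $U$ the chain must leave $D$, either with $x>L$ or with $F\ge y_0^{-\lambda/r}$. By \eqref{eq:exit} and \eqref{eq:high} we may take
\[
\Gamma_{\rm in}=\exp[-(\lambda(1/3-\eta)-o(1))L/r].
\]
Lemma~\ref{lem:flux} gives $\Prob(A\in U)\to0$. By \eqref{eq:zplus}, $\Prob(x>P+\delta)\to0$. Hence
\begin{equation}\label{eq:lowmass}
\Prob(y\le y_0)\to0 .
\end{equation}

\emph{Step 3: no mass at intermediate levels.} Write $z=z_m$ and $\Lambda=e^{\beta(P_m-y_0)}$. Let $\psi(z)=\min(e^{-z},\Lambda)$, and let $f(z)$ be a primitive of $-\psi$. As $|\psi'|\le\psi$ and $\psi$ is nonincreasing,
\[
f(z+t)-f(z)\le\psi(z)\big(-t+\tfrac12t^2e^{t^-}\big),\qquad t^-=\max(-t,0).
\]
On a visit to market $m$, the increment of $z$ is $t=-rz+\beta r(S_m-P_m)$. It satisfies $\E t=-rz$, $\E t^2\le r^2z^2+Cr$ and $t^-\le rz^++C$.

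For $z\le0$ we have $|z|\le\beta P_m$, so the expected change of $f$ on such a visit is at most $r\psi(z)(C-|z|)$. For $z>0$ it is at most $Cr$, because $\psi(z)=e^{-z}$ and $r\le1/2$. In both cases it is at most $r(C-\frac12\psi(z)z^-)$, with a new constant.

On a visit to $m'$, the function $f$ increases by at most $\Lambda\alpha\beta ry$, and $\Lambda\alpha\beta\le C\beta e^{\beta(\epsilon_k-y_0)}\to0$. The identity $\E\,\D f=0$ therefore gives
\[
\E[p_m\psi(z)z^-]\le C .
\]
Fix $R,R'>0$. On the event $\{y>y_0,\ z\le-R,\ z_{m'}\le R'\}$ we have $\psi(z)=e^{-z}$ and $p_m\ge ce^{z-R'}$. This event thus has probability at most $Ce^{R'}/R$. With \eqref{eq:zplus} and \eqref{eq:lowmass},
\[
\limsup\Prob(z_m\le-R)\le Ce^{R'}/R+C/R' .
\]
Let $R\to\infty$ and then $R'\to\infty$. Since \eqref{eq:zplus} controls the upper tail, $z_m$ is tight.\hfill$\square$

\subsubsection*{Above the threshold: proof of Proposition~\ref{prop:ld}(b)}
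Now let
\[
U=\{|y-P|\le\delta,\ |x-P|\le\delta\},\qquad W=\{y\le\beta^{-1/3},\ |x-P|\le3\delta\}.
\]

\emph{Step 1: a path from $U$ to $W$.} Put $N=\lceil r^{-1}\log((P+1)\beta^{1/3})\rceil$ and $T=\lceil N/\alpha\rceil\le e^{C\beta}/r$. Suppose that $G_T$ holds and that the first $N$ entries in the list of market $m$ are zero. This has probability at least $\frac12e^{-\kappa_mN}$.

Stop at the $N$-th visit to $m$ or at round $T$, whichever comes first. At that time
\[
y\le(P+1)\max\{(1-r)^N,(1-\alpha r)^T\}\le\beta^{-1/3}.
\]
Since $\alpha rN=O(L/\beta)=o(\delta)$, \eqref{eq:tape} gives $|x-P|\le3\delta$. We may therefore take
\[
\Gamma_{\rm out}=\exp[-(\bar\kappa_m/3+o(1))L/r].
\]

To return from $W$ to $U$, the chain must leave
\[
D=\{y<\epsilon-\delta,\ \ 2\epsilon_k<x\le L\},\qquad\text{where }\epsilon=\epsilon_k-5\delta .
\]
Exits with $x>L$ are covered by \eqref{eq:high}. We treat the other two exits in turn.

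\emph{Step 2: forgetting the other market as well.} Let $F_1=x^{-k/r}$. As $k<\bar\kappa_{m'}$, Lemma~\ref{lem:power} applies to market $m'$ with $\lambda=k$ and some constant $a_1$. On $D$ we have $p_m\le e^{-\beta\epsilon_k}\to0$. So at points of $D$ with $x\le a_1$,
\[
\frac{\E[F_1(A')\mid A]}{F_1(A)}\le p_{m'}(1-c)+p_m(1-r)^{-k/r}\le1 .
\]
For $x>a_1$ we have $\E[F_1(A')\mid A]\le e^{C/r}$, and $F_1\le e^{C/r}$ on $W$. An exit with $x\le2\epsilon_k$ has $F_1\ge\exp[(k/3-o(1))L/r]$. By \eqref{eq:exit}, such an exit occurs by time $n$ with probability at most
\begin{equation}\label{eq:return}
(n+1)\exp[-(k/3-o(1))L/r].
\end{equation}

\emph{Step 3: climbing back.} Define
\[
\zeta(y)=\sqrt{2\beta(\epsilon-y)^+},\qquad V(y)=\int_0^y\zeta(t)\,dt,\qquad\chi(x)=e^{\beta(\epsilon+2\delta-x)},
\]
and let
\[
F_2=\exp\big[(V(y)+\chi(x)/\beta)/r\big].
\]
The term in $\chi$ accounts for the extra visits to $m$ that occur when $x$ is low. Fix a point of $D$ and abbreviate $\zeta=\zeta(y)$ and $\chi=\chi(x)$. We have $\chi\le e^{-\beta\epsilon_k}$. Since $\beta rL\to0$, we also have $\chi(t)\le2\chi$ for all $t\ge(1-r)x$. Finally $V$ is concave, so $V(y')-V(y)\le\zeta\cdot(y'-y)$.

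A visit to $m$ multiplies $F_2$ by at most $\exp(\zeta S_m+2\alpha L\chi)\le2e^{\zeta S_m}$. Use $p_m\le e^{\beta(y-x)}$, $\zeta^2/2=\beta(\epsilon-y)$ and $\zeta+1=o(\beta\delta)$. Then \eqref{eq:tails} gives
\[
2p_m\E e^{\zeta S_m}\le2e^{\beta(\epsilon-x)+C(\zeta+1)}\le2\chi e^{-\beta\delta}.
\]

A visit to $m'$ multiplies $F_2$ by at most $\exp(-\alpha_ky\zeta+Z)$, where
\[
Z=\big[\chi(x+r(S_{m'}-x))-\chi(x)\big]/(\beta r).
\]
The mean value theorem gives $|Z|\le2\chi|S_{m'}-x|$ and $Z\le2\chi L\le1$. Taylor's formula gives $Z\le\chi\cdot(x-S_{m'})+\beta r\chi\cdot(S_{m'}-x)^2$. Since $e^Z\le1+Z+Z^2$ for $Z\le1$,
\[
\E e^Z\le1+\chi\cdot\big(x-P_{m'}+C\beta rL^2+C\chi L^2\big)\le1+\chi\cdot(x-P+\delta).
\]
Adding the two contributions, we obtain on $D$
\begin{equation}\label{eq:F2}
\frac{\E[F_2(A')\mid A]}{F_2(A)}\le2\chi e^{-\beta\delta}+e^{-\alpha_ky\zeta}\big(1+\chi\cdot(x-P+\delta)\big).
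\end{equation}

If $x\le P-2\delta$, the right side is at most $1-\chi\delta+2\chi e^{-\beta\delta}\le1$. If $x>P-2\delta$, then $\chi\le\alpha_ke^{-\beta\delta}$, and the right side is at most
\[
e^{-\alpha_ky\zeta}+2L\alpha_ke^{-\beta\delta}.
\]
This is always at most 2. It is at most 1 when $y\ge\beta^{-1/3}$, because $\zeta\ge1$ on $D$.

So $\D F_2\le0$ on $D$ except where $y\le\beta^{-1/3}$. In that part of $D$, which contains $W$, we have $V(y)\le\beta^{-1/3}\sqrt{2\beta\epsilon_k}=(kL)^{1/3}$. There both $F_2$ and $\D F_2$ are at most $e^{o(L)/r}$. An exit with $y\ge\epsilon-\delta$ has
\[
r\log F_2\ge V(\epsilon-\delta)=\tfrac{2\sqrt2}{3}\sqrt\beta\,(\epsilon^{3/2}-\delta^{3/2})=(k/3-o(1))L .
\]
By \eqref{eq:exit}, the probability of this exit also obeys the bound \eqref{eq:return}.

\emph{Step 4: conclusion.} We may take $\Gamma_{\rm in}=\exp[-(k/3-o(1))L/r]$. As $k>\bar\kappa_m$, Lemma~\ref{lem:flux} gives $\Prob(A\in U)\to0$. Outside $U$, one of $|z_1|$ and $|z_2|$ exceeds $\beta\delta/2$. By \eqref{eq:zplus},
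\[
\E[p_1p_2]\le\Prob(A\in U)+C/(\beta\delta)\to0 .
\]
This completes the proof.\hfill$\square$

\section{Conclusion}\label{sec:concl}

For two oppositely biased markets with an interior equilibrium, we have found every Nash equilibrium that is a limit of symmetric steady states of EWA learning. The mixed ones are described by two numbers. The width $s$ of the mixing group is set by $\beta^2r$. The size $w$ of the pure group can be positive only if $\alpha$ follows the curve \eqref{eq:alphac}. This establishes the heterogeneous mixed equilibria of Nicole and Sollich as joint limits of the exact rule. It also shows exactly how much their list grows when the order of the limits is left free.

The list is short because the cost of forgetting a market is proportional to $\kappa_m$, while the cost of relearning it is to leading order the same for both markets. As $\alpha$ increases, the riskier market is forgotten first. The mixing group has disappeared before the safer market can be forgotten as well.

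Our results concern the existence and shape of steady states, and do not address their stability under the population dynamics. In the construction with $w>0$, the memory may grow as fast as one likes, but $\alpha$ is tuned as a function of both $\beta$ and $r$. We have not classified pure limits with a mean other than $u^*$. The estimate \eqref{eq:alphac} is asymptotic, and we make no claim about the thresholds of the truncated Fokker--Planck equation.

Two extensions seem worthwhile. For unbiased markets, $\kappa_1^*=\kappa_2^*$ and the leading costs tie, so a finer analysis is needed to decide whether three groups can persist. With more than two markets, one may ask whether they are forgotten in the order of their trading probabilities.

\appendix

\section{The stationary law}\label{app:stat}

We prove Lemma~\ref{lem:stat}. Let $Q_j=A_1^j+A_2^j$ for $j\ge1$. By convexity, and because the market with the larger attraction is the more likely one,
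\[
\D Q_j\le r\sum_mp_m(\E S_m^j-A_m^j)\le r(C_j-Q_j/2).
\]
From any starting point, the expectation of $Q_j$ after $n$ rounds thus has upper limit at most $2C_j$. The chain is Feller, so any limit point of its time-averaged laws is stationary. Truncation and Fatou's lemma give $\E Q_j\le2C_j$ under every stationary law.

Consider a visit to market 1 followed by a visit to market 2, both with positive payoffs. This gives the two-step law a component with positive density on a quadrant $(a,\infty)^2$, where $a$ can be chosen uniformly over a bounded set of starting points. Hence no two stationary laws are mutually singular. If there were two distinct ones, the normalized positive and negative parts of their difference would be stationary and mutually singular. This proves uniqueness.

For bounded continuous $f$, the function $\E[f(A')\mid A]$ is jointly continuous in $(A,\alpha,u)$. The stationary laws are tight, so along a convergent sequence of parameters each of their limit points is stationary for the limiting parameters. Continuity now follows from uniqueness.

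\section{A bound on the amount of mixing}\label{app:purity}

We prove Proposition~\ref{prop:purity}. The increment of $A_m$ has conditional mean $r\mu_m$, where
\[
\mu_m=p_m(P_m-A_m)-\alpha(1-p_m)A_m .
\]
By Lemma~\ref{lem:stat} its stationary second moment is at most $Cr^2$. So if $f'$ has Lipschitz constant $J$, stationarity of $f(A_m)$ and Taylor's formula give
\begin{equation}\label{eq:taylor}
-\E[f'(A_m)\mu_m]\le CrJ .
\end{equation}
Take $f(a)=\sqrt{r+(a-P_m)^2}$. Then $|f'|\le1$, $J=r^{-1/2}$ and $(a-P_m)f'(a)\ge|a-P_m|-\sqrt r$. Substituting in \eqref{eq:taylor} proves the first bound in \eqref{eq:purity}.

Next we show that
\begin{equation}\label{eq:pmu}
-\E[p_m\mu_m]\le\frac{Cr}{\alpha+\sqrt r}.
\end{equation}
For $\alpha\le\sqrt r$ this follows from the bound just proved. For $\alpha>\sqrt r$, take
\[
f'(a)=\frac{\alpha a}{P_m-(1-\alpha)a}\quad(0\le a\le P_m),\qquad f'(a)=1\quad(a\ge P_m),
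\]
for which $J=1/(\alpha P_m)$. If $A_m\le P_m$, then $\mu_m=(P_m-(1-\alpha)A_m)(p_m-f'(A_m))$. If $A_m\ge P_m$, then $\mu_m$ and $p_m-f'(A_m)$ are both nonpositive. In either case $p_m\mu_m\ge f'(A_m)\mu_m$, and \eqref{eq:taylor} gives \eqref{eq:pmu}. This choice of $f$ comes from a Lyapunov function of Cohen--Grossberg type~\cite{CG}.

Finally, let $\Psi=\beta^{-1}\log(e^{\beta A_1}+e^{\beta A_2})$, whose gradient is $(p_1,p_2)$. If $\beta(A_1-A_2)$ changes by $t$ in one round, then
\[
\Psi(A')-\Psi(A)-\sum_mp_m(A_m'-A_m)=\frac{\log(p_1e^t+p_2)-p_1t}{\beta}\ge\frac{c\,p_1p_2}{\beta}\,\frac{t^2}{1+|t|}.
\]
The inequality holds because the second derivative of $\log(p_1e^t+p_2)$ is at least $p_1p_2e^{-|t|}$.

Given $A$ and the market $m$ visited, $|t|=\beta r|S_m-a|$ for some number $a$. The events $S_m=0$ and $S_m\ge1$ both have probability at least $c$, and on one of them $|t|\ge\beta r/2$. Therefore
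\[
0=\E\,\D\Psi\ge r\sum_m\E[p_m\mu_m]+\frac{c\,r^2}{\beta^{-1}+r}\,\E[p_1p_2].
\]
Together with \eqref{eq:pmu}, this is the second bound in \eqref{eq:purity}.

\section{Kramers--Moyal expansion around the central peak}\label{app:diff}

We prove Lemma~\ref{lem:local}. Let $\rho$ be a vague limit point and let $f\in C_c^\infty(\mathbb R^2)$. Expand $\D f(z)$ to second order. The increment of $z$ has stationary third absolute moment $O(\beta^3r^3)=o(r)$, so the remainder has expectation $o(r)$.

On the support of $f$ we have $A_m=P_m+O(1/\beta)$. There the increment of $z_m$ has conditional mean $-rp_mz_m+O(r\alpha\beta)$ and second moment $2rp_mv_m+o(r)$, and the mixed second moment is $o(r)$. Dividing $\E\,\D f=0$ by $r$ and passing to the limit gives $\int\mathcal Gf\,d\rho=0$, where
\[
\mathcal G=\sum_mp_m(z)\big(v_m\partial_m^2-z_m\partial_m\big),\qquad p_1(z)=1-p_2(z)=\sigma(g+z_1-z_2).
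\]
By (G), the numbers $v_1$ and $v_2$ are either both zero or both positive.

If they are zero, take $f=F(|z|^2)$ with $F$ smooth, nonincreasing and eventually zero. Then $\mathcal Gf=-2F'(|z|^2)\sum_mp_mz_m^2\ge0$, and this can be made positive on any given annulus. So $\rho$ is concentrated at the origin, as claimed.

If they are positive, $\mathcal G$ generates the diffusion $dz_m=-p_mz_m\,dt+\sqrt{2v_mp_m}\,dB_m$, with independent Brownian motions $B_m$. Its coefficients are smooth and grow at most linearly, so it does not explode and its martingale problem is well posed. We use two standard facts about such a diffusion.
\begin{itemize}
\item A probability measure that integrates $\mathcal Gf$ to zero for all $f\in C_c^\infty$ is stationary. This is Echeverr\'ia's theorem~\cite[Theorem~4.9.17]{EK}.
\item If the diffusion matrix is everywhere positive definite, there is at most one stationary probability measure~\cite[Chapter~4]{Khas}.
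\end{itemize}
It thus suffices to check that \eqref{eq:rho} integrates $\mathcal Gf$ to zero. Multiplying \eqref{eq:rho} by $p_1(z)$ gives $e^{g-z_2}\gamma_{v_1}(dz_1)\gamma_{v_2}(dz_2)$. This measure integrates $(v_1\partial_1^2-z_1\partial_1)f$ to zero, by Gaussian integration by parts in $z_1$. The term $m=2$ is treated in the same way.

The two terms of \eqref{eq:rho} have masses $e^{g+v_2/2}$ and $e^{v_1/2}$. Under them, after normalization, $g+z_1-z_2$ has laws $N(g+v_2,s^2)$ and $N(g-v_1,s^2)$ respectively. With $h=g+(v_2-v_1)/2$, this is the mixture \eqref{eq:nu}.

\section{Fixed points of the single agent dynamics}\label{app:fp}

As in~\cite{NS}, the zeros of the drift $(\mu_1,\mu_2)$ correspond to the solutions $\Delta=A_1-A_2$ of $\Delta=H(\Delta)$, where
\[
H(\Delta)=\frac{P_1}{1+\alpha e^{-\beta\Delta}}-\frac{P_2}{1+\alpha e^{\beta\Delta}} .
\]
Let $P_m=P^*+O(1/\beta)$, as holds along every sequence of symmetric steady states with a mixed limit, and let $\alpha=\beta^2e^{-\beta P^*}$. Then $-P_2<H<P_1$, and
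\[
H(-P_2+1/\beta)=-P_2+O(\beta^{-2}),\qquad H(\pm P^*/2)=o(1),\qquad H(P_1-1/\beta)=P_1+O(\beta^{-2}).
\]
For large $\beta$, the sign of $H(\Delta)-\Delta$ therefore alternates along the six points
\[
-P_2<-P_2+1/\beta<-P^*/2<P^*/2<P_1-1/\beta<P_1 .
\]
This gives five fixed points. At this value of $\alpha$ we have $\tau^*\to0<\tau_c$, so by Theorem~\ref{thm:threshold} no mixed limit contains a pure group.

\end{document}
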